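\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}[prop]{Remark}
\newtheorem{alg}[prop]{Algorithm}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Superpolynomial lower bounds for sparse support matrix balancing\\ in point set matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large point set matching problems can be attacked by balancing a truncated kernel and then reselecting its support from the dual vector. Wijesinghe and Chen keep these supports balanceable through a total support condition, and they give a descent argument for termination. We show that this argument cannot be sharpened to a polynomial bound. We assume exact balancing and an inverse regularization parameter at least of order $n^2\log n$. We construct two sets of $n$ points in $\R^3$, and an initial support, for which $\exp(\Omega(n^{1/6}))$ updates pass before the support contains an optimal matching. Entries may be selected by a suitable threshold, or as the $k$ smallest slacks of each row and column for any fixed $k\ge3$. Every selected set already has total support, and at fixed regularization every update strictly decreases the objective. The bound stays superpolynomial if selected entries are kept for $n^{1/3-\delta}$ updates. For the threshold rule, keeping them for $n$ updates reaches an optimal matching within $n$ updates, whereas every shorter history cycles on some cost matrix and some initial data.
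\end{abstract}

\section{Introduction}

Point set matching asks for a one-to-one correspondence between two unlabeled sets of points, such as landmarks taken from two images. A standard choice is the permutation with the least sum of squared distances, which is the solution of an optimal transport problem. After entropy regularization, this problem becomes the task of scaling a positive matrix to a doubly stochastic one \cite{KY,CR,Cuturi}.

For $n$ points that matrix has $n^2$ entries, so large problems are solved on a sparse support. Schmitzer \cite{Schmitzer} truncates the kernel adaptively during the Sinkhorn iteration and bounds the truncation error. Wijesinghe and Chen \cite{WC} point out that a truncated matrix can be balanced only if it has total support. Their method, SNNE-sparse, balances the matrix by Newton's method, selects the entries with small slack, restores total support by a reflection, and repeats. Two or three support updates per regularization parameter suffice in their experiments. Setting the total support requirement aside, they argue that the updates decrease the objective and must therefore stop \cite[Remark 2.6]{WC}. They give no bound on the number of updates.

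Sparse solvers for unregularized transport also grow and prune a support \cite{ZG,FP,Sun,Xia,GC}, and convergence has been proved for some of them \cite{FP,GC}. A common precaution against harmful pruning is to retain a variable for a number of rounds before deleting it; see for instance \cite{MSD}. Known lower bounds concern other loops. Those in \cite{He} count the iterations needed to balance one given matrix. The exponential examples for the network simplex method \cite{Zadeh,DS} admit one arc per step. A support update is much stronger than a pivot, since it can admit every violated entry and then optimize completely. We know of no published superpolynomial lower bound for such updates on assignment problems.

\subsection{Contributions}

The question of this paper is how many support updates SNNE-sparse can need. We include a history parameter $h$, the number of updates for which a selected entry is kept. The method of \cite{WC} has $h=1$. All results assume exact balancing and small regularization, and the lower bounds start from initial supports of our choice.

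First, for all $m,h\ge1$ and $k\ge3$, we construct point sets in $\R^3$ of size $n=\Theta(kh^3m^6)$ which need at least $h3^m$ updates (Theorem~\ref{main}). Here $k$ is the number of entries selected per row and column, and the same point sets work for selection by a suitable threshold. On these instances the descent argument is valid, the reflection is not needed for total support, and every entry with negative slack is admitted. Enforcing these properties therefore cannot yield a polynomial bound.

Second, for selection by a threshold, we determine the history that guarantees reaching an optimal permutation for all cost matrices and all initial data. It is exactly $n$ (Theorem~\ref{history}). In particular, the method of \cite{WC} can cycle on a $3\times3$ matrix, so the total support requirement cannot be set aside in a proof of termination.

The main construction is a ternary counter, and two of its ideas have precedents. Reversing an inner network recursively goes back to Zadeh \cite{Zadeh}; see also \cite{DS}. Paths that delay an improvement and are repeatedly reset resemble Friedmann's deceleration lanes \cite{Friedmann}. The work here is to make such a counter run under complete reoptimization, with unit masses, entropic dual vectors and squared distances in $\R^3$.

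The paper is organized as follows. Section~2 states the algorithm and the two theorems, describes balancing under small regularization, and proves Theorem~\ref{history}. Section~3 builds the counter in a combinatorial model. Section~4 converts it into point sets.

\subsection{Notations}

Let $\Pi_n$ be the set of $n\times n$ doubly stochastic matrices. For an index set $\Sigma$, let $\one_\Sigma$ be its indicator matrix. The product $\odot$ and the function $\exp$ act entrywise. A permutation $\tau$ is identified with the set of entries $(i,\tau(i))$. An off-diagonal entry $(i,j)$ is also regarded as an arc from $i$ to $j$. A nonempty set $\Sigma$ has \emph{total support} if each of its entries lies on a permutation contained in $\Sigma$. This holds whenever $\Sigma$ contains the diagonal and its arcs form a strongly connected graph. We put
\[
t_*=24n^2\log n,\qquad \theta=\frac1{24n^2}.
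\]

\section{Optimal transport with sparse supports}

\subsection{SNNE-sparse with history}

Let $c\in\R^{n\times n}$ be a cost matrix. For point sets, $c_{ij}=\|y_i-z_j\|^2$. Write $\mathrm{opt}$ for the least cost of a permutation. A dual vector $\nu=[\nu^{(1)};\nu^{(2)}]$ has slacks $s_{ij}=c_{ij}-\nu^{(1)}_i-\nu^{(2)}_j$. If $\Sigma$ has total support and $t>0$, then by \cite{SK} there is a $\nu$ with
\begin{equation}\label{bal}
X=\one_\Sigma\odot\exp(-ts)\in\Pi_n .
\end{equation}
We say that $\nu$ \emph{balances} $\Sigma$. Note that $s\ge0$ on $\Sigma$. The pair $(X,\nu)$ attains both sides of the duality
\begin{equation}\label{dual}
\Phi_t(\Sigma):=\min_{\substack{X\in\Pi_n\\ \operatorname{supp}X\subset\Sigma}}
\Big\{\langle c,X\rangle+\frac1t\sum_{\Sigma}(X_{ij}\log X_{ij}-X_{ij})\Big\}
=\max_\nu G_t(\nu,\Sigma),
\end{equation}
where $G_t(\nu,\Sigma)=\langle\nu,\one_{2n}\rangle-t^{-1}\sum_\Sigma e^{-ts_{ij}}$.

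\begin{alg}[SNNE-sparse with history $h$]\label{snne}
Input: $c$, positive parameters $t_0,t_1,\dots$, and initial sets $\Sigma''_{-h},\dots,\Sigma''_{-1}$. For $\xi=0,1,2,\dots$:
\begin{enumerate}
\item Let $\Omega_\xi=\Sigma''_{\xi-h}\cup\dots\cup\Sigma''_{\xi-1}$. Choose a permutation $\sigma$ and put
\[
\Sigma_\xi=\sigma\cup\Omega_\xi\cup\{(\sigma^{-1}(j),\sigma(i)):(i,j)\in\Omega_\xi\}.
\]
\item Balance $\Sigma_\xi$ with $t=t_\xi$, obtaining $\nu_\xi$, $X_\xi$ and slacks $s$.
\item Select $\Sigma''_\xi$ by one of two rules.
\begin{itemize}
\item[(T)] Take all entries with $s_{ij}\le\epsilon$, for a fixed $\epsilon>0$.
\item[(K)] Take the $k$ smallest entries of each row of $s$ and the $k$ smallest of each column.
\end{itemize}
\end{enumerate}
\end{alg}

The set $\Sigma_\xi$ has total support \cite[Prop.~2.3]{WC}. With $h=1$, rule (T) gives \cite[Algorithm 2.5]{WC}, and (K) is our reading of \cite[Remark 2.7]{WC}. The sequence $t_\xi$ covers any schedule of inner and outer loops.

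In \cite[Remark 2.4]{WC}, $\sigma$ is either the identity or a permutation through large entries of the last balanced matrix. We take the identity at $\xi=0$. Afterwards we allow the identity, or any permutation on which all entries of $X_{\xi-1}$ are at least $n^{-2n}$. By the theorems of Birkhoff and Carath\'eodory,
\begin{equation}\label{birk}
\text{every $X\in\Pi_n$ has a permutation on which all its entries are at least $n^{-2}$.}
\end{equation}
So maximizing the product of the entries is allowed, and so is maximizing the smallest entry. Our results hold for all allowed choices.

\begin{theorem}\label{main}
Let $m,h\ge1$ and $k\ge3$ be integers. There are $n=\Theta(kh^3m^6)$, a nonempty open set of configurations $y_1,\dots,y_n,z_1,\dots,z_n\in\R^3$, a threshold $\epsilon\in[1,n]$, an initial set $\Sigma''_{-h}=\dots=\Sigma''_{-1}$, and an integer $T\ge h3^m$ with the following properties. Run Algorithm~\ref{snne} with rule (T) or (K) and with any $t_\xi\ge t_*$.
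\begin{enumerate}
\item[(i)] For $\xi<T$, the set $\Sigma_\xi$ contains no optimal permutation, and $\langle c,X_\xi\rangle\ge\mathrm{opt}+1$. The set $\Sigma_T$ contains every optimal permutation.
\item[(ii)] For $\xi<T$, both rules select the same set $\Sigma''_\xi$. This set has total support, and $|\Sigma_\xi|\le(k+2)n$.
\item[(iii)] If $t_\xi=t$ for all $\xi$, then $\Phi_t(\Sigma_0)>\Phi_t(\Sigma_1)>\dots>\Phi_t(\Sigma_T)$.
\end{enumerate}
The open set contains a configuration with rational coordinates of $O(\log n)$ bits.
\end{theorem}

The implied constants are absolute. For fixed $k$ and $h$ we obtain $T=\exp(\Omega(n^{1/6}))$. Given $\delta>0$, taking $h$ to be a large fixed power of $m$ gives $h\ge n^{1/3-\delta}$ and $T=\exp(n^{\Omega(1)})$. The proof occupies Sections 3 and 4.

\begin{rem}[Scaling]
Multiplying $c$ by $\kappa>0$ has the same effect as replacing $(t,\epsilon)$ by $(\kappa t,\epsilon/\kappa)$. After rescaling the points, the bound on $T$ therefore applies to every schedule with $t_\xi\ge t_0>0$ under rule (K). Under rule (T) it applies whenever $t_\xi\epsilon\ge24n^3\log n$ for all $\xi$.
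\end{rem}

\subsection{Matrix balancing for large $t$}

Call the arc weights of a strongly connected directed graph \emph{level} if, for every nonempty proper vertex set $U$, the smallest weight entering $U$ equals the smallest weight leaving $U$. Up to sign, this is max-balancing. Schneider and Schneider \cite{SS} proved that for any arc costs on a strongly connected graph, there is a potential $q$ for which the \emph{reduced costs} $\mathrm{cost}(a,b)+q_a-q_b$ are level.

Weights are level if and only if
\begin{equation}\label{cyc}
\text{every arc lies on a directed cycle on which it has the largest weight;}
\end{equation}
see \cite{RSS}. Indeed, \eqref{cyc} clearly implies the condition on $U$. For the converse, apply that condition to the set of vertices reachable from the head of the arc along arcs of no larger weight.

We say that a matrix $\hat s$ is \emph{level on $\Sigma$} if $\Sigma$ contains the diagonal and is strongly connected, $\hat s$ vanishes on the diagonal, and $\hat s$ is nonnegative and level on the arcs of $\Sigma$. Entropic dual vectors converge as $t\to\infty$ \cite{CSM}. We need the following quantitative version; compare the stability analysis in \cite[Section 4.3]{Schmitzer}.

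\begin{prop}\label{cold}
Let $n\ge3$, $t\ge t_*$, and let $\hat s$ be level on $\Sigma$. Suppose that some $\hat\nu$ satisfies $|c_{ij}-\hat\nu^{(1)}_i-\hat\nu^{(2)}_j-\hat s_{ij}|\le\theta$ for all $i,j$. If $\nu$ balances $\Sigma$, then $|s_{ij}-\hat s_{ij}|\le1/4$ for all $i,j$, inside or outside $\Sigma$.
\end{prop}

\begin{proof}
Put $\mu=\theta+t^{-1}\log n\le1/(12n^2)$. Let $\tau\subset\Sigma$ be given by \eqref{birk}. Since $\hat s\ge0$ on $\tau$ and $\hat s=0$ on the diagonal,
\[
\sum_i s_{ii}=\sum_i s_{i\tau(i)}+\sum_i(c_{ii}-c_{i\tau(i)})\le\frac{2n\log n}t+2n\theta=2n\mu .
\]
Thus $0\le s_{ii}\le2n\mu$. Put $d=\nu^{(2)}-\hat\nu^{(2)}$. From $s_{ij}=s_{ii}+c_{ij}-c_{ii}+\nu^{(2)}_i-\nu^{(2)}_j$ we obtain
\begin{equation}\label{err}
|s_{ij}-\hat s_{ij}-d_i+d_j|\le\mu':=(2n+2)\mu .
\end{equation}
Let $\delta$ be the gap between two consecutive distinct values of $d$, and let $U$ be the set of indices above the gap. Let $\lambda$ be the smallest value of $\hat s$ on the arcs of $\Sigma$ entering $U$, which is also the smallest value on those leaving $U$. Since $X$ is doubly stochastic, the mass entering $U$ equals the mass leaving $U$. Hence \eqref{err} gives
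\[
e^{-t(\lambda-\delta+\mu')}\le n^2e^{-t(\lambda+\delta-\mu')},
\]
so $\delta\le(2n+3)\mu$. There are at most $n-1$ gaps. By \eqref{err}, $|s_{ij}-\hat s_{ij}|\le n(2n+3)\mu\le3n^2\mu\le1/4$.
\end{proof}

In the setting of Prop.~\ref{cold}, an entry with $X_{ij}\ge n^{-2n}$ lies in $\Sigma$ and has $s_{ij}\le2n\log n/t<1/4$. Consequently,
\begin{equation}\label{sigma}
\text{every allowed $\sigma$ for the next update consists of entries of $\Sigma$ with $\hat s_{ij}<1/2$.}
\end{equation}

\subsection{The history needed by the threshold rule}

\begin{theorem}\label{history}
Consider Algorithm~\ref{snne} with rule (T) and $n\ge3$.
\begin{enumerate}
\item[(a)] Let $h\ge n$ and $t_\xi\epsilon\ge n\log n$ for all $\xi$. For every cost matrix and all initial sets, each optimal permutation is contained in one of $\Sigma_0,\dots,\Sigma_n$.
\item[(b)] Let $1\le h<n$ and $\epsilon=2$. There are a cost matrix and initial sets such that, for any $t_\xi\ge t_*$, the supports $\Sigma_\xi$ have period $h+1$ and none contains an optimal permutation.
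\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use Clarkson's counting argument \cite{Clarkson}. Let $\tau$ be optimal and not contained in $\Sigma_\xi$. Then
\[
\sum_i s_{i\tau(i)}\le\langle s,X_\xi\rangle=-t_\xi^{-1}\sum_{i,j}(X_\xi)_{ij}\log (X_\xi)_{ij}\le t_\xi^{-1}n\log n\le\epsilon .
\]
As $s\ge0$ on $\Sigma_\xi$, some entry of $\tau\setminus\Sigma_\xi$ is selected. If this happens for $\xi=0,\dots,n-1$, then, because $h\ge n$, these $n$ entries are distinct and all lie in $\Sigma_n$.

(b) Index rows and columns modulo $n$. Call the edges $\{a,a+1\}$ with $0\le a\le h$ \emph{loose}, and give them the costs $c_{a,a+1}=-n$ and $c_{a+1,a}=n+8$. The other edges $\{a,a+1\}$ cost $1$ in both directions. The diagonal is $0$, and all remaining entries are $3n^2$.

For $0\le a\le h$, let $E_a$ consist of the diagonal, the entries of cost $1$, and $(a,a+1)$. We claim that $\Sigma''_\xi=E_a$ whenever $\xi\equiv a\pmod{h+1}$. For $\xi<0$ this defines the initial sets. Suppose that it holds before step $\xi\equiv a$, and that $\sigma$ is the identity. Then $\Sigma_\xi$ consists of the diagonal and both directions of every edge except $\{a,a+1\}$.

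Walk along this path from $a+1$ to $a$. Let $q$ drop by $n+4$ across each loose edge and stay constant across the others. The matrix $\hat s_{ij}=c_{ij}+q_i-q_j$ equals $4$ in both directions on the loose edges of the path, and $1$ on its other edges. So it is level on $\Sigma_\xi$. Moreover $\hat s_{a,a+1}<0$ and $\hat s_{a+1,a}>8$. The remaining off-diagonal entries are at least $3n^2-h(n+4)\ge n^2$. Prop.~\ref{cold} gives $\Sigma''_\xi=E_a$, and by \eqref{sigma} the next $\sigma$ is the identity. This proves the claim.

Every permutation in $\Sigma_\xi$ has nonnegative cost, because $\hat s\ge0$ there. The shift $i\mapsto i+1$ has negative cost.
\end{proof}

For $n=3$ and $h=1$ the matrix in (b) is
$\left(\begin{smallmatrix}0&-3&1\\ 11&0&-3\\ 1&11&0\end{smallmatrix}\right)$.
The cause of cycling is the reflection. A cheap entry is balanced against its expensive reflection, acquires a large slack, and is dropped. The instances of Theorem~\ref{main} make no use of this effect.

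\section{A counting network}

\subsection{Ties and equilibria}

A \emph{network} has $N$ nodes, some arcs with integer \emph{lengths} $\gamma_e$, and a set of undirected \emph{ties} forming a spanning tree. Each tie $\{a,b\}$ has a positive integer \emph{rank} and an integer \emph{offset} $\omega_{ab}=-\omega_{ba}$.

A \emph{position} is a vector $p\in\mathbb Z^N$. The \emph{slack} of an arc $e=(a,b)$ is $\gamma_e+p_a-p_b$, and $e$ is \emph{tight} if its slack is zero. Let $Z(p)$ be the set of arcs with slack at most zero. One should think of a tie as pulling $p_b-p_a$ toward $\omega_{ab}$, where a smaller rank means a far stronger pull.

\begin{definition}
A position $p$ is an \emph{equilibrium} of an arc set $S$ if the following hold.
\begin{enumerate}
\item[(E1)] Every arc of $S$ has nonnegative slack.
\item[(E2)] Whenever $a,b$ are tied and $p_b<p_a+\omega_{ab}$, there is a walk from $a$ to $b$ made of tight arcs of $S$, traversed forward, and ties of smaller rank, traversed in either direction.
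\end{enumerate}
A sequence $p_0,\dots,p_{T-1}$ is a \emph{run with history $h$} if each $p_\xi$ is an equilibrium of $S_\xi$, where
\[
S_\xi:=\bigcup_{\max(0,\xi-h)\le\zeta<\xi}Z(p_\zeta),\qquad 0\le\xi\le T .
\]
\end{definition}

Section 4 shows that Algorithm~\ref{snne} follows such a run. This section constructs a long one.

\begin{prop}\label{net}
Let $m,h\ge1$ and $\ell=2m+2$. There is a network with $N=\Theta(hm^2)$ nodes, at most $2N$ arcs and ranks at most $\rho=\ell+1$, which has a run $p_0,\dots,p_{T-1}$ with history $h$ and $T\ge h3^m$. In addition:
\begin{enumerate}
\item[(a)] All lengths, offsets and coordinates of the $p_\xi$ are at most $R=17\ell h$ in absolute value.
\item[(b)] There is a directed cycle $C\subset S_T$ of length $-h$ whose nodes meet no other arcs.
\item[(c)] At $p_{T-1}$ exactly one arc has negative slack. It lies on $C$ and its slack is $-h$.
\end{enumerate}
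\end{prop}

We treat $h=1$ first. The idea is to replace each constraint by a path, called a lane, whose arcs are discovered one per update. Among the violated lanes, those with the fewest arcs are completed first. Their completion advances a counter and flips a clock, and the flip erases the progress on all other violated lanes. The cycle $C$ has the most arcs, so it waits until the counter is exhausted. The clock must swing farther than the nodes it controls. To arrange this we join two copies of the counter, each of which provides the clock for the other.

\subsection{Construction}

The \emph{principal nodes} are $v(\alpha,\beta,j)$ for $\alpha,\beta\in\{+1,-1\}$ and $0\le j\le2m$, together with one node $v_*$. We call $\alpha$ the \emph{copy} and $j$ the \emph{stage}. The node $v_*$ belongs to copy $+1$. The \emph{clock} of copy $\alpha$ is the node $o_\alpha=v(-\alpha,\alpha,2m)$.

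The following ties form a tree on the principal nodes. Offsets are zero unless stated.
\begin{itemize}
\item Rank $1$: from $v(\alpha,-1,0)$ to $v(\alpha,+1,0)$ with offset $4\ell$, for both $\alpha$.
\item Rank $1$: between $v(+1,+1,2m)$ and $v(-1,-1,2m)$, and between $v_*$ and $v(+1,+1,0)$.
\item Rank $j+1$: between $v(\alpha,\beta,j)$ and its \emph{predecessor} $v(\alpha,\beta,j-1)$, for $1\le j\le 2m$.
\end{itemize}

For $1\le i\le m$, the \emph{target} of $v(\alpha,\beta,2i-1)$ is $v(\alpha,-\beta,2i-2)$, and the target of $v(\alpha,\beta,2i)$ is $v(\alpha,\beta,2i-2)$. Each node of stage $j\ge1$ is joined to its target by two \emph{lanes of stage $j$}, one in each direction. Such a lane is a directed path with $\ell-j$ arcs and total length $1$. There is one more lane, $C$, which leads from $v_*$ back to $v_*$. It has stage $0$, $\ell$ arcs and total length $-1$.

In every lane all arcs have length $1$, except that the arc at the tail is adjusted to give the stated total. Hence any consecutive arcs of a lane have total length in $[-\ell,\ell]$. The inner nodes of the lanes are new. Each inner node of a lane in copy $\alpha$ is tied to $o_\alpha$ with rank $\ell$ and offset zero. The network has $\Theta(m^2)$ nodes.

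\subsection{States of the counter}

A \emph{state} is a ternary number $r=r_1r_2\cdots r_m$, with $r_m$ the least significant digit. It determines integers $w_0=2\ell,w_1,\dots,w_{2m}$ through the left part of the following table, where $W=w_{2i-2}$ and $\chi_i=\operatorname{sign}W$.
\begin{equation}\label{table}
\begin{array}{c|cc|cc}
&&&\multicolumn{2}{c}{\text{slack of the forward lanes}}\\
r_i&w_{2i-1}&w_{2i}&\text{stage }2i-1&\text{stage }2i\\\hline
0&W&W&1-2|W|&1\\
1&\chi_i-W&\chi_i-W&0&2-2|W|\\
2&\chi_i-W&W-\chi_i&0&0
\end{array}
\end{equation}
We have $2\ell-m\le|w_j|\le2\ell$, $\chi_i=(-1)^{r_1+\dots+r_{i-1}}$, and $\operatorname{sign}w_{2m}=(-1)^{r}$. Place the principal nodes at
\[
p(v(\alpha,\beta,j))=\beta w_j-\alpha w_{2m},\qquad p(v_*)=p(v(+1,+1,0)).
\]
All ties of rank $1$ are then at their offsets. Also $p(o_\alpha)-p(v(\alpha,\beta,j))=3\alpha w_{2m}-\beta w_j$. This has the sign of $\alpha(-1)^r$ and absolute value at least $4\ell-3m$. Hence
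\begin{equation}\label{clock}
\text{$o_\alpha$ is more than $2\ell$ above, or more than $2\ell$ below, all principal nodes of copy $\alpha$,}
\end{equation}
and it changes sides when $r$ increases by one.

The slack of a lane from $a$ to $b$ is its total length plus $p_a-p_b$. Call the lane \emph{pending}, \emph{locked} or \emph{idle} if this slack is negative, zero or positive, respectively. The lane $C$ is always pending.

Of the two lanes joining $v(\alpha,\beta,j)$ to its target, where $j\in\{2i-1,2i\}$, we call one \emph{forward}. If $\beta\chi_i=1$, it is the lane toward the node for $j=2i-1$, and the lane away from the node for $j=2i$. If $\beta\chi_i=-1$, these directions are reversed. Substitution gives the right part of \eqref{table}. The slacks of two opposite lanes sum to $2$, so the lane opposite a forward lane is always idle.

Number the arcs of each lane along its direction if its clock is above, and against its direction if its clock is below. The words ``first'' and ``last'' refer to this numbering. For an arc set $S$, the \emph{progress} of a lane is the largest $g$, smaller than its number of arcs, such that its first $g$ arcs lie in $S$. A lane is \emph{complete} if all its arcs lie in $S$. We say that $S$ \emph{fits} $r$ if every locked lane is complete and no pending lane is complete.

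\begin{prop}\label{step}
Let $S$ fit $r$. In each lane, of progress $g$, place the first $g$ inner nodes so that the first $g$ arcs are tight, and place the other inner nodes at the position of the clock. The resulting position $p=p(r,S)$ is an equilibrium of $S$. On each lane, $Z(p)$ consists of the first $g+1$ arcs, except that it never contains the last arc of an idle lane.
\end{prop}

\begin{proof}
If arc $g+1$ is the last arc, its slack is that of the lane. Otherwise \eqref{clock} shows that arc $g+1$ has negative slack and the last arc has positive slack. The arcs between these two join nodes at the same position, so they have slack $1$. This gives the description of $Z(p)$. It also gives (E1), since no pending lane is complete.

For (E2), first consider an inner node that is not at its clock. If the clock is above, the node is below it. We walk from the clock to the tail of the lane along ties of rank less than $\ell$, and then to the node along tight arcs of $S$. If the clock is below, we walk from the node to the head of the lane along tight arcs of $S$, and then along such ties to the clock.

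Next consider a principal node of stage $j\ge1$. For $r_i=0,1,2$, its position minus that of its predecessor is $\beta\chi_i$ times
\[
0,\ \ 1-2|W|,\ \ 1-2|W|\quad(j=2i-1),\qquad\qquad 0,\ \ 0,\ \ 2|W|-2\quad(j=2i).
\]
By \eqref{table}, this is nonzero only if the forward lane is locked, and then that lane consists of tight arcs of $S$. The lane points toward the node if the node is below its predecessor, and away from it otherwise. The predecessor and the target are connected by ties of rank at most $j$. These ties and the lane form the required walk.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{net} for $h=1$]
Say that $S$ \emph{starts} $r$ if it fits $r$ and every pending lane has progress $0$. The empty set starts state $0$.

Let $S$ start a state $r<3^m-1$. Let $i$ be the largest index with $r_i<2$, and put $j=2i-1+r_i$. By \eqref{table}, the pending lanes with the fewest arcs are the forward lanes of stage $j$. Apply the map $S\mapsto Z(p(r,S))$ exactly $\ell-j$ times. By Prop.~\ref{step}, after $g\ge1$ applications each pending lane has exactly its first $g$ arcs in the set, and the locked lanes are still complete. So the map is only applied to sets that fit $r$.

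In the final set $S'$, the complete lanes are the lanes locked in state $r$ and the forward lanes of stage $j$. Every other lane lacks its last arc. We claim that $S'$ starts $r+1$. In state $r+1$:
\begin{itemize}
\item The lanes of stage less than $j$ have the same slacks as before, since $w_0,\dots,w_{j-1}$ are unchanged.
\item The forward lanes of stage $j$ are the same as before, and they are now locked. No lane of larger stage is locked.
\item The complete lanes of larger stage were forward lanes of digits $i'>i$. Each such $\chi_{i'}$ has changed sign, so these lanes are now idle.
\end{itemize}
Thus $S'$ fits $r+1$. Both clocks have changed sides, which reverses the numbering on every lane. Each incomplete lane now lacks its first arc and has progress $0$. This proves the claim.

In state $3^m-1$ only $C$ is pending. We apply the map $\ell$ more times, which completes $C$. All the positions used form a run with $T\ge3^m$, and (b) holds. At the last position every lane has its maximal progress, so all arcs except the last arcs of the lanes are tight. This gives (c). Finally, lengths are at most $\ell$ in absolute value, offsets at most $4\ell$, and positions at most $5\ell$. Every arc meets an inner node and every inner node meets two arcs, so there are at most $2N$ arcs.
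\end{proof}

\subsection{Longer histories}

A history of length $h$ is neutralized by slowing the run down by the factor $h$.

\begin{proof}[Proof of Prop.~\ref{net} for $h>1$]
Start from the network above, with its run $p_\xi$ and sets $S_\xi$ for history $1$. Multiply all offsets by $h$. Replace each arc $e=(a,b)$ by a path $a=u_0,u_1,\dots,u_h=b$ whose \emph{pieces} have lengths $1,\dots,1,h\gamma_e-(h-1)$, in this order. Tie $u_1,\dots,u_{h-1}$ to $a$ with offset zero and rank $\ell+1$.

For $0\le i<h$ define $p'=p'_{h\xi+i}$ as follows. On the old nodes, $p'=hp_\xi$. Let $e=(a,b)$ have slack $\lambda$ at $p_\xi$.
\begin{itemize}
\item If $\lambda\ge1$, place $u_1,\dots,u_{h-1}$ at $p'_a$. All pieces then have positive slack.
\item If $\lambda\le0$, put $g=h-1$ when $e\in S_\xi$, and $g=i$ otherwise. Place $u_j$ at $p'_a+j-h\lambda$ for $h-g\le j<h$, and at $p'_a$ for $j<h-g$. The final $g$ pieces are tight. The piece before them has slack $h\lambda-(h-g-1)\le0$, and the earlier pieces have slack $1$. When $e\in S_\xi$ we have $\lambda=0$, so all pieces are tight.
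\end{itemize}
Thus $Z(p'_{h\xi+i})$ consists of all pieces of the arcs in $S_\xi\cap S_{\xi+1}$ and the final $i+1$ pieces of the arcs in $S_{\xi+1}\setminus S_\xi$. These sets increase with $i$, and at $i=h-1$ they contain all pieces of $S_{\xi+1}$. With history $h$, the set $S'_{h\xi+i}$ therefore consists of all pieces of $S_\xi$ and the final $i$ pieces of the arcs in $S_{\xi+1}\setminus S_\xi$.

Condition (E1) follows. Condition (E2) holds for the old ties, because tight arcs of $S_\xi$ have become tight paths. A node $u_j$ that is not at $p'_a$ lies above it. Tight pieces of $S'_{h\xi+i}$ lead from $u_j$ to $b$, and old ties lead from $b$ to $a$. So $p'$ is a run with history $h$, and it is $h$ times as long.

Since $|\lambda|\le11\ell$, all positions are at most $5\ell h+h+11\ell h\le R$ in absolute value, which gives (a). Property (b) and the bound on the number of arcs hold as before. At the last position $g=h-1$ for every arc with $\lambda\le0$, which gives (c).
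\end{proof}

\section{Point sets with slow support updates}

Fix the network and the run of Prop.~\ref{net}, and put
\[
B=4\rho N,\qquad \Gamma=5B,\qquad L=4R\Gamma,\qquad\epsilon=3B .
\]

\subsection{Ties as long paths}

Define a directed graph $D$ with costs. It contains each network arc $e$, with cost $4\rho+\Gamma\gamma_e$. For each tie, of rank $\pi$, and each of its two orientations $(a,b)$, it also contains a \emph{spring}. This is a directed path from $a$ to $b$ through new vertices, with $L$ arcs of cost $3\pi+\Gamma\omega_{ab}/L$ each. A displacement of the ends is shared among $L$ arcs, so the ranks keep their order and no spring arc is ever dropped.

Let $D(S)$ be the subgraph formed by the springs and the arcs of $S$. It is strongly connected.

\begin{prop}\label{spring}
Let $p$ be an equilibrium of $S$ with $\|p\|_\infty\le R$. Let $q$ make the reduced costs level on $D(S)$. Then:
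\begin{enumerate}
\item[(a)] Every arc of $D(S)$ has reduced cost at least $2$.
\item[(b)] The spring arcs and the arcs of $Z(p)$ have reduced cost at most $B$.
\item[(c)] The other network arcs have reduced cost at least $4B$.
\item[(d)] $\max q-\min q\le L$.
\end{enumerate}
\end{prop}

\begin{proof}
The level condition at a single inner vertex shows that the reduced cost is constant along each spring. So $q$ is affine along each spring. Put $d=q-\Gamma p$ on the nodes. The reduced costs are
\begin{align}
&4\rho+\Gamma(\gamma_e+p_a-p_b)+d_a-d_b&&\text{on a network arc }e=(a,b),\label{rc1}\\
&3\pi+\frac{\Gamma(\omega_{ab}+p_a-p_b)}L+\frac{d_a-d_b}L&&\text{on a spring of rank $\pi$ from $a$ to $b$}.\label{rc2}
\end{align}
The middle term of \eqref{rc2} is at most $3/4$ in absolute value.

Suppose that two consecutive values of $d$ differ by more than $4\rho$. Let $U$ consist of the nodes above this gap and the inner vertices of the springs starting at them. By (E1), the arcs of $S$ leaving $U$ have reduced cost greater than $4\rho$. A spring of rank $\pi$ leaving $U$ has reduced cost greater than $3\pi-1$. All these values are positive, whereas a tight arc entering $U$ has negative reduced cost. Hence no tight arc of $S$ enters $U$.

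Let $\pi_0$ be the least rank of a tie with exactly one end in $U$. Take any such tie of rank $\pi_0$, with $a\notin U$ and $b\in U$. No walk as in (E2) can enter $U$, so $\omega_{ab}+p_a-p_b\le0$. By \eqref{rc2}, the spring from $a$ to $b$ has reduced cost less than $3\pi_0$, and the spring from $b$ to $a$ has reduced cost greater than $3\pi_0$. The arcs of $S$ and the springs of larger rank that leave $U$ also exceed $3\pi_0$. This contradicts the level condition.

Therefore $|d_a-d_b|\le4\rho(N-1)=B-4\rho$ for all nodes $a,b$. Parts (b) and (c) follow from \eqref{rc1} and \eqref{rc2}, since slacks in the network are integers. Part (d) follows from $2R\Gamma+B\le L$.

For (a), apply \eqref{cyc} to an arc of least reduced cost. It shows that this least value is the mean cost of a cycle of $D(S)$. Mean costs of cycles do not depend on the potential. The potential $\Gamma p$, extended affinely along the springs, gives \eqref{rc1} and \eqref{rc2} with $d=0$. These values are at least $2$ on $D(S)$.
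\end{proof}

\subsection{The assignment matrix}

Replace each network node, of total degree $\Delta$ in $D$, by a \emph{ring}. This is a directed cycle with $2\Delta$ arcs of cost $1$. Attach the $\Delta$ arcs of $D$ at that node to every second vertex of the ring, one arc per vertex. Call the resulting graph $H$. It has no loops, parallel arcs or cycles with two arcs, and its out-degrees are $1$ or $2$. The rings have at most $16N$ vertices in total.

Give every vertex of $H$ a group of $k-1$ \emph{twins}. The vertices and the twins index our matrices, so
\[
n=\Theta(kNL)=\Theta(kh^3m^6),\qquad 1\le\epsilon\le L\le n .
\]
We want a matrix $\hat c$ with
\begin{equation}\label{chat}
\hat c_{ij}=\begin{cases}
0&\text{if $i=j$, or $i$ and $j$ are twins of the same vertex},\\
\mathrm{cost}(i,j)&\text{if $(i,j)$ is an arc of $H$},\\
2B&\text{if one of $i,j$ is a vertex and the other is one of its twins}.
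\end{cases}
\end{equation}
All other entries are called \emph{remote}, and they are only required to be at least $3L$. The twins serve to make rule (K) act like a threshold.

The next proof uses the quartic polynomials behind Gale's description of cyclic polytopes \cite{Gale}.

\begin{prop}\label{geom}
There are points $y_i,z_j\in\R^3$, with rational coordinates of $O(\log n)$ bits, such that $\|y_i-z_j\|^2$ equals such a matrix $\hat c_{ij}$ plus a term depending on $i$ and a term depending on $j$.
\end{prop}

\begin{proof}
The twins of a vertex $i$ will share their points, so we treat them as a single index $i'$. A vertex with two in-neighbors is a ring vertex with an attached incoming arc, and the ring vertex before it has out-degree $1$. Hence the pairs of out-neighbors of the vertices of out-degree $2$ are disjoint.

List the indices in blocks. Use the block $j',j,l,l'$ for each of these pairs $\{j,l\}$, and the block $j,j'$ for each remaining vertex. Let $x_j$ be the place of the index $j$ in this list. In every row $i$, the entries prescribed by \eqref{chat} are now covered by two disjoint pairs of consecutive places, say $\{a,a+1\}$ and $\{b,b+1\}$.

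Let $Q_i$ be the polynomial of degree at most $3$ that takes the prescribed values at these four places, and the value $3L$ at those of them that are remote. Put
\[
P_i(x)=Q_i(x)+K(x-a)(x-a-1)(x-b)(x-b-1).
\]
The product of the four linear factors is at least $4$ at every other integer. So one integer $K=n^{O(1)}$, common to all rows, makes $\hat c_{ij}:=P_i(x_j)$ at least $3L$ on all remote entries. Write $P_i(x)=Kx^4+\sum_{l=0}^3f_{il}x^l$, and set
\[
z_j=(x_j,x_j^2,x_j^3),\qquad y_i=-\tfrac12(f_{i1},f_{i2},f_{i3}).
\]
Then $\|y_i-z_j\|^2=\hat c_{ij}+(\|y_i\|^2-f_{i0})+(\|z_j\|^2-Kx_j^4)$. The prescribed values are multiples of $1/L$ of size $n^{O(1)}$, so Lagrange's formula bounds the number of bits.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Take the open set of configurations whose cost matrix $c$ differs from that of Prop.~\ref{geom} by less than $\theta$ in every entry. It includes configurations with distinct points. For a set $S$ of network arcs, let $\Lambda(S)$ consist of all entries that are not remote, except for the network arcs outside $S$. The initial set is $\Lambda(\emptyset)$. It contains the diagonal and is strongly connected.

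\paragraph{The algorithm follows the run.}
We prove by induction that
\begin{equation}\label{ind}
\Sigma_\xi=\Lambda(S_\xi)\cup\{\text{some remote entries}\}\quad(\xi\le T),\qquad
\Sigma''_\xi=\Lambda(Z(p_\xi))\quad(\xi<T).
\end{equation}
Suppose that $\Omega_\xi=\Lambda(S_\xi)$, and that $\sigma$ only permutes twins within their groups. Both hold at $\xi=0$. The reflection maps an arc of $H$ to its reverse, which is remote. It maps every other entry of $\Omega_\xi$ into $\Lambda(\emptyset)$. This proves the first identity for $\xi$.

Let $\xi<T$, and take $q$ as in Prop.~\ref{spring} for $p_\xi$ and $S_\xi$. Give each ring vertex the potential of its node, and each twin the potential of its vertex. Put $\hat s^{\,\xi}_{ij}=\hat c_{ij}+q_i-q_j$. Remote entries have $\hat s^{\,\xi}\ge2L\ge4B$. Hence
\begin{equation}\label{gap}
\hat s^{\,\xi}\le2B\ \text{ on }\Lambda(Z(p_\xi)),\qquad \hat s^{\,\xi}\ge4B\ \text{ elsewhere}.
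\end{equation}

The matrix $\hat s^{\,\xi}$ is nonnegative on $\Sigma_\xi$, and we check \eqref{cyc}. An arc at a twin that is not remote has the same value as its reverse. A ring arc lies on its ring. An arc of $D(S_\xi)$ lies on a suitable cycle of $D(S_\xi)$, which we complete by ring arcs; these have value $1$, while the arc has value at least $2$. A remote arc is closed to a cycle by a path in $\Lambda(\emptyset)$. Thus $\hat s^{\,\xi}$ is level on $\Sigma_\xi$, and Prop.~\ref{cold} gives $|s-\hat s^{\,\xi}|\le1/4$.

By \eqref{gap}, rule (T) selects exactly $\Lambda(Z(p_\xi))$. Now consider rule (K). Every row and column has at least $k$ entries in $\Lambda(\emptyset)$, so nothing outside $\Lambda(Z(p_\xi))$ is selected. The row and the column of a twin each have exactly $k$ entries that are not remote, and all of them are selected. The remaining entries of $\Lambda(Z(p_\xi))$ lie in rows of vertices and have $\hat s^{\,\xi}\le B$. Such a row has at most $3\le k$ of them, and its other entries are at least $2B$. So they are selected as well.

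This proves the second identity, and hence $\Omega_{\xi+1}=\Lambda(S_{\xi+1})$. Off the diagonal and outside the twin groups, $\hat s^{\,\xi}\ge1$ on $\Sigma_\xi$. By \eqref{sigma}, the next $\sigma$ again only permutes twins within their groups. The induction is complete.

Part (ii) follows. Each $\Sigma''_\xi$ contains $\Lambda(\emptyset)$ and so has total support. Each of the $n/k$ vertices accounts for at most $k^2+4$ entries of $\Sigma_\xi$.

\paragraph{The optimal permutations.}
Let $\hat C$ be the cycle of $H$ that follows $C$ through the rings. It has at most $N$ network arcs and at most $16N\le B$ ring arcs. Its cost is therefore at most $4\rho N-\Gamma h+B\le-3B$.

To bound the other cycles, reduce $\hat c$ by the potential $\Gamma p_{T-1}$, extended affinely along the springs and then to rings and twins as above. By Prop.~\ref{net}(c), exactly one entry is negative. It lies on $\hat C$ and is at least $-L$. Spring arcs are at least $2$, and remote entries are at least $2L$. All other off-diagonal entries outside the twin groups are at least $1$.

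A simple cycle through the negative entry can visit a twin only by using a remote entry. By Prop.~\ref{net}(b), such a cycle is therefore $\hat C$, or contains a remote entry, or contains a whole spring. In the last two cases it costs at least $L$. Thus every simple cycle other than $\hat C$ either lies in a twin group and costs $0$, or costs at least $1$.

Passing from $\hat c$ to $c$ changes the cost of each permutation by a common constant and by at most $n\theta<1/4$. Hence every optimal permutation consists of $\hat C$, fixed points, and cycles within twin groups. Moreover, every permutation not containing $\hat C$ costs at least $\mathrm{opt}+1$.

Since $C\subset S_T$, \eqref{ind} shows that $\Sigma_T$ contains all optimal permutations. For $\xi<T$, (E1) shows that $S_\xi$ does not contain the negative cycle $C$. So $\hat C\not\subset\Sigma_\xi$, and Birkhoff's theorem gives $\langle c,X_\xi\rangle\ge\mathrm{opt}+1$. This proves (i).

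\paragraph{Strict descent.}
Let $\xi+1<T$ and $\Sigma=\Sigma_\xi\cap\Sigma_{\xi+1}$. The entries of $\Sigma_\xi\setminus\Sigma$ were not selected, so they have $\hat s^{\,\xi}\ge4B$. Every cut is crossed in both directions by entries of $\Lambda(\emptyset)\subset\Sigma$, whose values are at most $2B$. Hence $\hat s^{\,\xi}$ is also level on $\Sigma$. Let $\nu$ balance $\Sigma$. By \eqref{dual} and Prop.~\ref{cold},
\begin{equation}\label{drop}
\Phi_t(\Sigma_\xi)\ge G_t(\nu,\Sigma_\xi)\ge\Phi_t(\Sigma)-t^{-1}n^2e^{-t(4B-1/4)} .
\end{equation}

We claim that some entry of $\Sigma_{\xi+1}\setminus\Sigma$ has $\hat s^{\,\xi+1}\le2B$. Otherwise all these entries have $\hat s^{\,\xi+1}\ge4B$, and $\hat s^{\,\xi+1}$ is level on $\Sigma$ too. Prop.~\ref{cold} then gives $|\hat s^{\,\xi+1}-\hat s^{\,\xi}|\le1/2$. But some arc of $C$ has negative slack at $p_\xi$. It lies in $\Sigma_{\xi+1}\setminus\Sigma$ and has $\hat s^{\,\xi}\le B$, a contradiction. The claim gives
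\begin{equation}\label{gain}
\Phi_t(\Sigma)\ge G_t(\nu_{\xi+1},\Sigma)\ge\Phi_t(\Sigma_{\xi+1})+t^{-1}e^{-t(2B+1/4)} .
\end{equation}
Since $e^{t(2B-1/2)}>n^2$, \eqref{drop} and \eqref{gain} yield $\Phi_t(\Sigma_\xi)>\Phi_t(\Sigma_{\xi+1})$. For the last update, (i) gives
\[
\Phi_t(\Sigma_{T-1})\ge\mathrm{opt}+1-\frac{n\log n+n}t>\mathrm{opt}-\frac nt\ge\Phi_t(\Sigma_T).
\]
This proves (iii) and completes the proof of Theorem~\ref{main}.\qed

\begin{rem}[No reflection]
The proof allows any set of remote entries in \eqref{ind}. So Theorem~\ref{main} also holds for plain truncation, $\Sigma_\xi=\Omega_\xi$.
\end{rem}

\begin{rem}[Duality measure]
Under exact balancing, \cite[Theorem 2]{WC} bounds $|\langle c,X_\xi\rangle-\langle\nu_\xi,\one_{2n}\rangle|$ by $|\Sigma_\xi|/(et_\xi)$. On our instances this is arbitrarily small for large $t_\xi$, while the true error stays at least $1$ for $T$ updates. The estimate does not control the true error because $\nu_\xi$ violates constraints outside the support.
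\end{rem}

\subsection{Conclusion}

Total support makes each subproblem of SNNE-sparse solvable, but it does not limit the number of subproblems. With exact balancing and small regularization, that number can be superpolynomial for point sets in $\R^3$, even under strict descent. The instances rely on exponentially small entries of $X$ and on a prescribed initial support. They do not cover balancing to a loose tolerance, or schemes such as \cite{Schmitzer} that renew the truncation before balancing has finished. We do not know the best exponent in Theorem~\ref{main}, or whether the theorem holds in the plane.

\end{document}
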